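# Reranking Laws for Beam Search: Exact Worst-Case Error and a Coding Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Reranking laws describe how the error of a language model decays when an imperfect reranker chooses among $N$ finished hypotheses. We derive such laws for beam search, where a process reranker prunes unfinished hypotheses at every step and its mistakes could accumulate. We assume that each call returns a freshly corrupted version of the true order of the prefixes by success probability. The generator is arbitrary.

For a beam of width $B$ properly dividing $N$, and Mallows process and outcome rerankers with scales $\lambda$ and $\lambda_0$, we find the exact worst-case error over all generators and lengths. It is the best-of-$N$ law with scale $\min(B\lambda,\lambda_0)$. Hence beam search is never worse than best-of-$N$ if and only if $B\lambda\ge\lambda_0$. For fixed $N/B$, we also prove a length-independent exponential law under Gaussian score noise.

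Finally, for Mallows rerankers and for Gaussian noise on log success probabilities, beam search has an explicit capacity. Its error is controlled by the hardest stretch of the task, measured against any rate below capacity. Tasks whose difficulty per step exceeds capacity require exponentially many hypotheses.

## 1 Introduction

Generating several answers and keeping the best one is a standard way to make large language models (LLMs) more reliable. Farinhas et al. (2024) analyze this strategy as a communication system. Suppose that $N$ independent hypotheses are each unacceptable with probability $\epsilon$, and that the reranker follows a Mallows model with scale $\lambda$. They show that the error probability is

$$
\Psi_{N,\lambda}(\epsilon):=\frac{[e^{-\lambda}(1-\epsilon)+\epsilon]^N-e^{-\lambda N}}{1-e^{-\lambda N}}.\tag{1}
$$

They liken the protocol to a repetition code and ask whether better codes suggest better protocols. The question matters most for long outputs, since best-of-$N$ needs about $1/(1-\epsilon)$ hypotheses, which can be exponential in the length.

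Coding theory offers a natural candidate: breadth-first decoding of a tree code (Anderson and Mohan, 1984). Its LLM counterpart is **beam search with a process reranker** (Mudgal et al., 2024; Snell et al., 2024). However, an imperfect reranker now has a chance to discard the good hypotheses at every step, and a union bound over the steps becomes vacuous as outputs grow longer.

We show that these mistakes do not accumulate, provided that the reranker's noise is fresh at each call and centered on the true order of the prefixes. Under this assumption, our contributions are the following:

- We determine the exact worst-case error of beam search with Mallows rerankers, over all generators and lengths. **A beam of width $B$ multiplies the scale of the process reranker by exactly $B$** (§3.2).
- We obtain length-independent guarantees for monotone rank-based rerankers with $B=1$, including Zipf-Mandelbrot rerankers, and for scores with Gaussian noise with $N/B$ fixed (§3.3–3.4).
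- We prove a coding theorem for beam search with Mallows rerankers or noisy log-probability scores. For tasks with bounded bottlenecks relative to a rate below capacity, $O(\log\log\frac1{1-\epsilon})$ hypotheses suffice as $\epsilon\to1$. A strong converse holds above capacity (§4).

**Notation.** We write $[N]=\{1,\dots,N\}$. The number of steps in a prefix $s$ is $|s|$, and $s\preceq s'$ means that $s'$ equals or extends $s$. Logarithms are natural unless a base is shown.

## 2 A Communication-Theoretic Perspective of Beam Search

Fix a query and its set of acceptable answers. A **generator** $G$ produces an answer in $L$ steps, which may be tokens, sentences or reasoning steps. Each step is drawn from a countable set and may depend arbitrarily on the previous steps. Shorter answers are padded, and we consider only prefixes of positive probability.

The **value** $v(s)$ of a prefix is the probability that $G$ completes it acceptably. If $s'$ is a random one-step extension of $s$, then

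$$
\mathbb E[v(s')\mid s]=v(s).\tag{2}
$$

Finished answers have value $0$ or $1$. The empty prefix has value $p:=1-\epsilon\in(0,1)$.

Let $N=mB$, with integers $B\ge1$ and $m\ge2$. **Beam search** starts from a list of $N$ empty prefixes and alternates two operations:

1. *Extension.* Every entry is extended by one step, independently.
2. *Selection.* A **process reranker** ranks the $N$ entries. The list is replaced by $m$ copies of each of the first $B$.

After the $L$-th extension, an **outcome reranker** returns one of the $N$ answers. We write $P_{\rm err}$ for the probability that this answer is unacceptable. The protocol uses $NL$ generation steps, as best-of-$N$ does.

In a given selection, we label the entries in an **oracle order** $v_1\ge\dots\ge v_N$, with ties broken arbitrarily. We write $M_i\in\{0,m\}$ for the number of copies given to entry $i$, so that $\sum_iM_i=N$.

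A **Mallows reranker** with scale $\lambda$ returns, conditionally on the past, a ranking $\pi$ with probability proportional to $e^{-\lambda d(\pi)}$. Here $d$ is the Kendall distance to the oracle order. When $k$ of $N$ finished answers are acceptable, its first choice is unacceptable with probability

$$
F_\lambda(k)=\frac{e^{-\lambda k}-e^{-\lambda N}}{1-e^{-\lambda N}}\le e^{-\lambda k}.\tag{3}
$$

This is the tail of a truncated geometric distribution, so it is strictly decreasing in $\lambda$ for $0<k<N$. Averaging over $k\sim\mathrm{Bin}(N,p)$ gives (1). Thus $\Psi_{N,\lambda}(\epsilon)$ is strictly decreasing in $\lambda$, and

$$
\Psi_{N,\lambda}(\epsilon)\le\exp\big(-(1-e^{-\lambda})pN\big).\tag{4}
$$

Unless stated otherwise, the outcome reranker is Mallows with scale $\lambda_0\in(0,\infty]$. The case $\lambda_0=\infty$ is a perfect reranker, for which $\Psi_{N,\infty}(\epsilon)=\epsilon^N$.

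> **Definition 1.** The worst-case error $P^*_{\rm err}(N;\epsilon)$ is the supremum of $P_{\rm err}$ over all lengths, generators and acceptance sets with single-sample error $\epsilon$. A protocol is *uniformly error-free* if $P^*_{\rm err}(N;\epsilon)\to0$ as $N\to\infty$, for every $\epsilon\in(0,1)$.

## 3 Beam Search with Arbitrary Generators

### 3.1 Perfect and random rerankers

Pruning can destroy the whole benefit of redundancy.

**Example 1.** Suppose that the first step determines acceptability and that the process reranker is uniformly random. The number of entries with value $1$ is then a martingale, and it is eventually absorbed at $0$ or $N$. As $L\to\infty$, the error tends to $\epsilon$ for every $N$, even with a perfect outcome reranker.

The following condition prevents this loss.

> **Definition 2.** For $0<\Lambda<\infty$, selection is *$\Lambda$-safe* if, for every list and history,
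> $$\mathbb E\prod_ix_i^{M_i}\le\prod_ix_i,\qquad\text{where }x_i:=1-(1-e^{-\Lambda})v_i.$$

> **Lemma 1.** Suppose that selection is $\Lambda$-safe, and that the outcome reranker fails with probability at most $F_\Lambda(k)$ when $k$ answers are acceptable. Then $P^*_{\rm err}(N;\epsilon)\le\Psi_{N,\Lambda}(\epsilon)$.

*Proof.* Consider $Z=\prod_ix_i$. Extension preserves its conditional expectation, by (2) and independence. Selection does not increase it. Initially $Z=[e^{-\Lambda}(1-\epsilon)+\epsilon]^N$, and at the end $Z=e^{-\Lambda k}$. Taking expectations in the formula for $F_\Lambda(k)$ proves the claim. ∎

A perfect process reranker keeps the $B$ smallest $x_i$, so it is safe for every $\Lambda$. We next ask how safe an imperfect reranker is.

### 3.2 Imperfect reranker: Mallows model

> **Lemma 2.** Let the process reranker be Mallows with scale $\lambda\in(0,\infty)$. If $a_1\ge\dots\ge a_N$ and $a_1-a_N\le B\lambda$, then
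> $$\mathbb E\exp\Big(-\sum_i(M_i-1)a_i\Big)\le1.\tag{5}$$
> Equality holds if every $a_i\in\{0,B\lambda\}$.

*Proof.* First let $a=B\lambda\mathbf 1_{[k]}$. Set $w_j=1$ if the entry in position $j$ of the returned ranking belongs to $[k]$, and $w_j=0$ otherwise. The number of inversions between $[k]$ and its complement is $\sum_jjw_j-k(k+1)/2$. Summing over the arrangements within these two groups gives

$$
\mathbb P(w)\propto\exp\Big(-\lambda\sum_jjw_j\Big)
$$

on binary words with $k$ ones.

Let $H=w_1+\dots+w_B$, and rotate $w$ to $w'=(w_{B+1},\dots,w_N,w_1,\dots,w_B)$. This changes $\sum_jjw_j$ by $NH-Bk=B(mH-k)$. Therefore

$$
\mathbb P(w')=\mathbb P(w)\,e^{-B\lambda(mH-k)}.
$$

Rotation is a bijection, so summing over $w$ gives $\mathbb E\,e^{-B\lambda(mH-k)}=1$. This is equality in (5).

In general, the left side of (5) is convex in $a$ and is unchanged when a constant is added to every $a_i$. After subtracting $a_N$, the vector $a$ is a convex combination of the vectors $B\lambda\mathbf 1_{[k]}$, $0\le k\le N$. ∎

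This yields our first main result, proved in App. A.1.

> **Theorem 1.** With a Mallows process reranker of scale $\lambda\in(0,\infty)$ and a Mallows outcome reranker of scale $\lambda_0$,
> $$P^*_{\rm err}(N;\epsilon)=\Psi_{N,\ \min(B\lambda,\lambda_0)}(\epsilon).$$
> In particular, beam search is at least as reliable as best-of-$N$ with the same outcome reranker, for every generator, if and only if $B\lambda\ge\lambda_0$.

Thus **the process reranker may be $B$ times weaker than the outcome reranker at no cost in reliability, whatever the length**. We note three consequences.

*The oracle law is recovered.* For fixed $\lambda$ and $m$, and $\lambda_0=\infty$, equation (1) gives $P^*_{\rm err}=(1+o(1))\epsilon^N$.

*Much weaker rerankers become usable.* By (1) and (4), $\Psi_{N,\lambda_N}(\epsilon)\to0$ exactly when $N\lambda_N\to\infty$. For beam search with fixed $m$ and $\lambda_0\ge B\lambda_N$, the condition becomes $N^2\lambda_N\to\infty$.

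*A separate outcome reranker is optional.* We may repeat selection on the finished answers until all entries are copies of one answer. This takes extra reranker calls but no extra generation. It fails with probability exactly $F_{B\lambda}(k)$ (App. A.1), and so acts as an outcome reranker of scale $B\lambda$.

### 3.3 Imperfect reranker: Zipf-Mandelbrot and other rank-based models

Farinhas et al. (2024) also describe rerankers through the probability $\eta_j$ of choosing the entry with oracle rank $j$. This specifies a selection rule for $B=1$. Call the reranker *monotone* if $\eta_1\ge\dots\ge\eta_N$. The next result is proved in App. A.2.

> **Proposition 1.** Suppose that best-of-$N$ with a monotone reranker has error tending to zero for every $\epsilon\in(0,1)$. Then beam search with $B=1$, using this reranker for both process and outcome, is uniformly error-free.

Zipf-Mandelbrot rerankers with exponent greater than one satisfy the hypothesis, by Proposition 2 of Farinhas et al. (2024).

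### 3.4 Imperfect reranker: noisy scores

A Mallows reranker responds equally to small and large differences in value. A scoring model may be almost blind to small ones. A **Gaussian reranker** sorts the entries by

$$
\varphi(v_i)+\sigma\xi_i,
$$

where $\sigma>0$ and the $\xi_i$ are fresh independent standard normal variables. We require $\varphi(v)-\varphi(v')\ge v-v'$ for $v>v'$. Examples are $\varphi(v)=v$ and $\varphi(v)=\log v$. Entries with score $-\infty$ are placed last, in uniformly random order.

> **Theorem 2.** With a Gaussian process reranker,
> $$P^*_{\rm err}(N;\epsilon)\le\Psi_{N,\Lambda}(\epsilon),\qquad\Lambda=\min\Big\{\lambda_0,\ \frac1{2000\,m^5(1+\sigma)}\Big\}.$$
> For fixed $m$, $\sigma$ and $\lambda_0$, the error therefore decays exponentially in $N$, uniformly in the length.

The proof is in App. A.3. The noise may be much larger than every difference in value.

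## 4 Beam Search Below and Above Capacity

The worst cases of Theorem 1 put all of the difficulty into one step. We now show how much is gained when it is spread out. For a **rate** $R\ge0$, define the **bottleneck**

$$
D_R:=\sup_{s\preceq s'}\ \frac{v(s')}{\max\{v(s),p\}}\,e^{-R(|s'|-|s|)}.\tag{6}
$$

It measures the largest rise in value over any stretch, after an allowance of $R$ nats per step. Every generator satisfies $1\le D_R\le1/p$.

We consider two process rerankers, and define a **capacity** $C$ for each:

- **(M)** Mallows with $B\lambda=\theta\in(0,\infty)$, for which $\displaystyle C=\log\frac{m(1-e^{-\theta})}{1-e^{-m\theta}}$.
- **(G)** Gaussian with $\varphi=\log$ and any $\sigma>0$, for which $C=\log m$.

For fixed $m$ and $\theta$, the scale in (M) is of order $1/N$. This is the regime in which the ranking keeps a nondegenerate correlation with the oracle (Starr, 2009). Such a reranker is too weak to make best-of-$N$ error-free in one call.

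> **Theorem 3.** Consider beam search with process reranker (M) or (G).
>
> **(a)** For every $0\le R<C$ there is $\kappa>0$, depending only on $m$, $R$, $\lambda_0$ and on $\theta$ or $\sigma$, such that for every generator, length and $N=mB$,
> $$P_{\rm err}\le\Big(1+\log_2\frac1p\Big)\exp\Big(-\frac{\kappa N}{D_R}\Big).$$
>
> **(b)** For every generator, $1-P_{\rm err}\le Np\,e^{C(L-1)}$. In particular, if $p\le e^{-RL}$ with $R>C$, the success probability is at most $Ne^{-(R-C)L}$.

The proof is in App. A.4. Whereas best-of-$N$ pays for the total difficulty $1/p$, **beam search pays only for the bottleneck**, up to a factor of order $\log\log(1/p)$. Neither factor can be dropped.

**Example 2.** Suppose that step $t$ independently avoids a fatal mistake with probability $p_t$. Then $D_R$ is the maximum of $e^{-R|I|}\prod_{t\in I}p_t^{-1}$ over intervals $I$, including the empty one.

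Extension multiplies the expected number of mistake-free entries by $p_t$. Selection multiplies it by at most $e^C$ (App. A.4). Applying this along the interval that attains $D_C$ gives $1-P_{\rm err}\le N/D_C$.

Now let every $p_t=e^{-R}$ with $R>0$, so that $p=e^{-RL}$ and $D_R=1$. Each extension leaves no mistake-free entry with probability at least $(1-e^{-R})^N$. Hence

$$
1-P_{\rm err}\le\big[1-(1-e^{-R})^N\big]^L.
$$

The number of hypotheses needed for a fixed error probability is therefore $\Theta(\log L)$ when $R<C$, and exponential in $L$ when $R>C$. Best-of-$N$ needs $\Omega(e^{RL})$ in both cases.

**Beta coupling.** Farinhas et al. (2024) model dependent hypotheses through a latent error probability $\tau\sim\mathrm{Beta}(\alpha,\beta)$. Even a perfect reranker then has best-of-$N$ error $(1+o(1))\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)}N^{-\beta}$. In our setting, we draw a random generator with single-sample error $\tau$ and define the values conditionally on this draw. The length may also depend on the draw.

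> **Corollary 1.** Under Beta coupling:
>
> **(a)** With a Mallows process reranker, fixed $\lambda$ and $m$, and $\lambda_0=\infty$, we have $P_{\rm err}\le(1+o(1))\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)}N^{-\beta}$.
>
> **(b)** In the setting of Theorem 3(a), if $D_R\le D$ almost surely for a constant $D$, then $P_{\rm err}=O(e^{-\kappa N/D})$.

The proof is in App. A.5. Part (b) turns the power law into an exponential law when hard queries are hard because they are long, with no increasingly severe bottleneck.

**Systematic errors.** A version of Theorem 3(a) survives when the reranker is not centered on the true values. Call a prefix *viable* if $v(s)>0$. Define $D'_R$ as in (6), with denominator $v(s)$ and with the supremum restricted to viable $s$.

> **Proposition 2.** In setting (M), let the Mallows model be centered on any order that places viable entries before the others. The order may otherwise be adversarial. For $0\le R<C$ there is $\kappa>0$, depending only on $m,R,\lambda_0,\theta$, such that
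> $$P_{\rm err}\le(L+1)\exp(-\kappa N/D'_R).$$

The proof is in App. A.6.

## 5 Numerical Illustration

The beam width trades worst-case reliability against capacity. The table evaluates our formulas for $N=64$, $\epsilon=0.9$, a Mallows process reranker with $\lambda=0.05$, and a perfect outcome reranker.

| Beam width $B$ | Worst-case error | Capacity (nats per step) |
|---|---|---|
| 1 | 0.720 | 1.18 |
| 4 | 0.310 | 1.11 |
| 16 | 0.027 | 0.83 |
| 32 | 0.0049 | 0.51 |
| No pruning | 0.0012 | 0 |

Moving from $B=1$ to $B=16$ reduces the worst-case error by a factor of about 27 and retains about 70% of the capacity.

## 6 Discussion and Related Work

The closest work is that of Farinhas et al. (2024), from which we take the rank-based models, the Beta coupling and equation (1). Their protocol is the case $L=1$. Theorem 1 shows that their formula also gives the exact worst case of a protocol with arbitrarily many rounds of feedback. Chen et al. (2024) prove scaling laws for noisy tournaments among finished answers.

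Recent theory for **process-guided decoding** mostly concerns approximate value functions. Rohatgi et al. (2025) use backtracking to limit error amplification. Zhu and Lu (2026) prove exponential-in-length lower bounds for sampling with approximate reward models. Golowich et al. (2026) analyze sequential Monte Carlo and show that its dependence on the length persists even with exact values. These works address sampling from a target distribution under systematic errors, so their bounds are not directly comparable with ours.

For **beam search** itself, He et al. (2026) bound regret in terms of coverage and reward-model error. Dalal et al. (2026) and Joo and Klabjan (2026) study how scoring errors mislead the search. Theorems 1 and 2 show that, with a beam width proportional to $N$, fresh noise around the true order causes no error floor at any length. We are not aware of an earlier exact worst-case law for beam search with an imperfect reranker.

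Several of our tools come from **population genetics and evolutionary computation**. Equation (3) is Moran's (1958) absorption formula. Product potentials like that of Lemma 1 underlie duality for models with selection (Krone and Neuhauser, 1997). The equality in Lemma 2 can also be deduced from the $q$-Vandermonde identity.

For the homogeneous chain of Example 2, the threshold is an instance of Eigen's (1971) error threshold; see Lehre (2010) for the role of the reproductive rate. Our staged argument is related to level-based analysis (Corus et al., 2018), and (6) resembles the rate and burst constraints of Cruz (1991). What Theorem 3 adds is a bound for arbitrary generators, whose values may fluctuate for arbitrarily long.

## 7 Conclusions

When a process reranker has fresh noise centered on the true values, beam search obeys reranking laws that do not depend on the length. For Mallows rerankers the worst-case law is exact, and the beam multiplies the reranker's scale by its width. For the two rerankers of §4, beam search also needs far fewer hypotheses than repetition on long tasks with bounded bottlenecks below capacity.

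## 8 Limitations and Broader Impacts

Apart from Proposition 2, our guarantees require the reranker to be centered on the true values, and all of them require fresh noise. Learned rerankers may violate both conditions. The constants in Theorems 2 and 3(a) are not optimized. The bottleneck is a supremum over prefixes and can be pessimistic.

The capacity is that of beam search; we do not claim a converse for all protocols. Our comparison with best-of-$N$ matches generation steps, but beam search makes $L-1$ additional reranker calls. We ran no experiments with LLMs, and these results should not be read as safety guarantees for a deployed system.

## A Proofs

### A.1 Proof of Theorem 1

Let $\Lambda=\min(B\lambda,\lambda_0)$ and $a_i=-\log(1-(1-e^{-\Lambda})v_i)$. These numbers are nonincreasing and lie in $[0,\Lambda]$. By Lemma 2, selection is $\Lambda$-safe. Since $F_{\lambda_0}\le F_\Lambda$, Lemma 1 gives the upper bound.

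For the lower bound, any generator with $L=1$ has error $\Psi_{N,\lambda_0}(\epsilon)$. Next take a generator whose first step determines acceptability, and let $k_t$ be the number of entries of value $1$ after extension $t$. Then $k_1\sim\mathrm{Bin}(N,p)$, and the states $0$ and $N$ are absorbing.

The reranker returns the oracle order with a fixed positive probability, in which case $k$ becomes $\min(mk,N)$. Absorption is therefore almost sure if selection continues indefinitely. By the equality in Lemma 2, $e^{-B\lambda k_t}$ is a bounded martingale. Optional stopping shows that absorption at $0$, starting from $k$, has probability $F_{B\lambda}(k)$. Consequently,

$$
P_{\rm err}\ge\mathbb P(k_L=0)\longrightarrow\Psi_{N,B\lambda}(\epsilon)\qquad(L\to\infty).
$$

The larger of the two lower bounds is $\Psi_{N,\Lambda}(\epsilon)$. The comparison with best-of-$N$ follows because $\Psi$ is strictly decreasing in the scale.

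The same calculation applies to repeated selection on finished answers. Since every ranking has positive probability, that procedure almost surely ends with copies of a single answer. ∎

### A.2 Proof of Proposition 1

Let $T(k)=\sum_{j>k}\eta_j$, interpolated linearly on $[0,N]$. It is nonincreasing and convex, with $T(0)=1$ and $T(N)=0$.

Fix $y\in(0,1)$. By Markov's inequality, the best-of-$N$ error at success probability $y/2$ is at least $T(yN)/2$. Hence $T(yN)\to0$.

Fix $\theta>0$ and put $g(x)=(e^{-\theta x}-e^{-\theta})/(1-e^{-\theta})$. Its tangents at $0$ and $1$ give

$$
g(x)\ge\max\{1-c_0x,\ c_1(1-x)\}
$$

for constants $c_0>1$ and $c_1>0$. Take $y=1/(2c_0)$. For large $N$ we have $T(yN)\le\min\{\frac12,c_1(1-y)\}$. Convexity then gives $T(xN)\le1-c_0x$ on $[0,y]$ and $T(xN)\le c_1(1-x)$ on $[y,1]$. Therefore $T(k)\le g(k/N)=F_{\theta/N}(k)$ for all $k$.

The chosen oracle rank is thus stochastically no larger than under a Mallows reranker of scale $\theta/N$. When rank $j$ is chosen, $\prod_ix_i^{M_i}=x_j^N$, which is nondecreasing in $j$. By Lemma 2, selection is $(\theta/N)$-safe. Lemma 1 now gives

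$$
\limsup_{N\to\infty}P^*_{\rm err}(N;\epsilon)\le\lim_{N\to\infty}\Psi_{N,\theta/N}(\epsilon)=g(p).
$$

Letting $\theta\to\infty$ completes the proof. ∎

### A.3 Proof of Theorem 2

> **Lemma 3.** Let the entries be sorted by $\mu_i+\sigma\xi_i$, where $\mu_1\ge\dots\ge\mu_N$. Suppose that $a_1-a_N\le1/m$ and
> $$0\le a_i-a_j\le\frac{\mu_i-\mu_j}{1000\,m^5\sigma}\qquad(i<j).$$
> Then (5) holds.

*Proof.* Rescale so that $\sigma=1$. Put $g=1/(1000m^4)$, $r=a_1-a_N$ and $d=m^2r^2\le1$. Let $z_1>\dots>z_N$ be the sorted scores, and let $\pi(j)$ be the entry in position $j$. Given $z$, the probability of $\pi$ is proportional to $\exp(\sum_jz_j\mu_{\pi(j)})$.

*Splitting into columns.* For $j\in[B]$, let $I_j$ be the set of entries in positions $j,j+B,\dots,j+(m-1)B$. Condition on $z$ and on these sets. The arrangements within the columns are then independent, and exactly one entry of each column is kept.

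For $i\in I_j$, let $w_i$ be its conditional probability of being kept, and put $b_i=ma_i-\sum_{i'\in I_j}a_{i'}$. The $b_i$ sum to zero in each column, and $b_i^2\le d$. The conditional expectation of the exponential in (5) is $\prod_j\Phi_j$, where we define

$$
\Phi_j=\sum_{i\in I_j}w_ie^{-b_i},\qquad V_j=\frac1m\sum_{i\in I_j}b_i^2.
$$

Swapping two entries $i<i'$ of column $j$ shows that

$$
w_i/w_{i'}\ge\exp\big((z_j-z_{j+B})(\mu_i-\mu_{i'})\big)\ge1.\tag{7}
$$

We use Chebyshev's sum inequality and the bounds $1+b+b^2/3\le e^b\le1+b+b^2$ for $|b|\le1$. Since $w_i$ and $e^{-b_i}$ are oppositely ordered,

$$
\Phi_j\le\frac1m\sum_{i\in I_j}e^{-b_i}\le1+d.\tag{8}
$$

Let $\mathcal G$ be the event that $z_j-z_{j+B}\ge g$ for all $j\in[B]$. On $\mathcal G$, (7) gives $w_i/w_{i'}\ge e^{b_i-b_{i'}}$. So $w_ie^{-b_i}$ and $e^{b_i}$ are similarly ordered, and

$$
1=\sum_{i\in I_j}(w_ie^{-b_i})e^{b_i}\ge\Phi_j\,(1+V_j/3).\tag{9}
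$$

*A strict gain.* Let $\mathcal A$ be the event that some column contains two entries whose $a$-values differ by at least $r/2$. That column has $V_j\ge d/(8m)$. By (9), $\prod_j\Phi_j\le1$ on $\mathcal G$, and $\prod_j\Phi_j\le1-d/(25m)$ on $\mathcal G\cap\mathcal A$.

If the kept set is $[B]$, the column of entry $1$ has range at least $a_1-a_{B+1}$, and the column of entry $N$ has range at least $a_B-a_N$. These two numbers sum to at least $r$, so $\mathcal A$ holds. Given $z$, the set $[B]$ is a most likely kept set, because swapping a better entry into a higher position never lowers the probability. Hence $\mathbb P(\mathcal A\mid z)\ge\binom NB^{-1}\ge(em)^{-B}$.

*The exceptional event.* If $\mathcal G$ fails, some score has $B$ others within distance $g$ above it. The normal density is below $1$ and $N\le m^B$, so

$$
\mathbb P(\mathcal G^c)\le N\binom NBg^B\le(em^2g)^B\le\tfrac12.
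$$

On $\mathcal G^c$, (8) gives $\prod_j\Phi_j\le(1+d)^B\le1+2^Bd$. Altogether,

$$
\mathbb E\prod_j\Phi_j\le1+d\Big[(2em^2g)^B-\frac1{50m(em)^B}\Big]\le1,
$$

because $50m(2e^2m^3g)^B\le e^2/10<1$. ∎

The lemma extends to entries with $\mu_i=-\infty$ that share a common value $a_i$: give them a common finite mean and let it tend to $-\infty$.

To prove Theorem 2, take $a_i=-\log(1-(1-e^{-\Lambda})v_i)$. The range of these numbers is at most $\Lambda\le1/m$. As a function of $v_i$, their slope is at most $e^\Lambda-1\le2\Lambda$. Lemma 3 therefore applies with $\mu_i=\varphi(v_i)$. Selection is $\Lambda$-safe, and Lemma 1 finishes the proof. ∎

### A.4 Proof of Theorem 3

We use the following description of a Mallows ranking. The entries $1,2,\dots,N$ are placed in turn, and each takes the $j$-th free position with probability proportional to $e^{-\lambda(j-1)}$. This is valid because the numbers $j-1$ sum to the Kendall distance.

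**Part (b).** In setting (M), this description gives $\mathbb EM_1=e^C$. Exchanging entries $i$ and $i+1$ shows that $\mathbb EM_{i+1}\le\mathbb EM_i$. In setting (G), $M_i\le m=e^C$. In both settings, then, $\mathbb EM_i\le e^C$ for every $i$.

Each selection multiplies $\mathbb E\sum_iv_i$ by at most $e^C$, and extension preserves it. The sum starts at $Np$ and ends as the number of acceptable answers. Markov's inequality proves (b).

**Part (a).** We first show that selection protects the bulk of the list while multiplying a small group of leaders.

> **Lemma 4.** Fix $1<\rho<e^C$. There are $\delta\in(0,\frac12]$, $\omega\in(0,1)$ and $K\ge1$, depending only on $m$, $\rho$ and on $\theta$ or $\sigma$, such that the following hold for every list and every $\ell>0$.
>
> **(i)** If $a_i=-\log(1-t\min\{v_i/\ell,1\})$ with $0\le t\le\delta$, then $\mathbb E\,e^{-2\sum_iM_ia_i}\le e^{-2\sum_ia_i}$.
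>
> **(ii)** Suppose that fewer than $\omega N$ entries have $v_i\ge\ell/K$. If $h_i\in[0,\delta]$, with $h_i=0$ whenever $v_i\le\ell$, then
> $$\mathbb E\,e^{-2\sum_iM_ih_i}\le e^{-2\rho\sum_ih_i}.\tag{10}$$
>
> In setting (M), (10) holds for all $h\in[0,\delta]^N$ supported on the first $\lceil\omega N\rceil$ entries of the order on which the model is centered.

*Proof.* For (i), the numbers $2a_i$ are nonincreasing and lie in $[0,4\delta]$. In setting (M), apply Lemma 2 with $4\delta\le\theta$. In setting (G), we also have $2(a_i-a_j)\le4\delta(\log v_i-\log v_j)$ when $v_i>v_j$. So Lemma 3 applies for small $\delta$.

For (ii), take $\delta<1/m$ and note that $1-e^{-2mh}\ge2mh(1-m\delta)$ for $0\le h\le\delta$.

*Setting (M).* Take $K=1$ and $\omega<1/m$. It suffices to prove the last assertion of the lemma. When an entry $i\le\lceil\omega N\rceil$ is placed, the number $n$ of occupied positions among the first $B$ is less than $\omega N$. Its conditional probability of being kept is

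$$
\frac{1-e^{-\lambda(B-n)}}{1-e^{-\lambda(N-i+1)}}\ge\Big(1-\frac nB\Big)\frac{1-e^{-\theta}}{1-e^{-m\theta}}\ge(1-\omega m)\frac{e^C}m.
$$

The first inequality uses concavity of $x\mapsto1-e^{-\lambda x}$. Successive conditioning gives (10) with $e^C(1-\omega m)(1-m\delta)$ in place of $\rho$. This exceeds $\rho$ for small $\omega$ and $\delta$.

*Setting (G).* Take $\omega=1/(2m)$. Put $z=\log\ell-\frac12\log K$ and $\zeta=\mathbb P(\sigma\xi_1>\frac12\log K)$. An entry with $v_i<\ell/K$ scores above $z$ with probability at most $\zeta$. An entry with $v_i>\ell$ does so with probability at least $1-\zeta$.

Let $\mathcal E$ be the event that at least $B/2$ entries of the first kind score above $z$. It has probability at most $2^N\zeta^{B/2}$ and is independent of the scores on the support of $h$. Outside $\mathcal E$, fewer than $B$ scores exceed $z$, so all those entries are kept. Therefore

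$$
\mathbb E\,e^{-2\sum_iM_ih_i}\le y+\mathbb P(\mathcal E)(1-y),\qquad y:=\exp\Big(-2m(1-\zeta)(1-m\delta)\sum_ih_i\Big).
$$

The support of $h$ has fewer than $B/2$ entries, so $y\ge e^{-N}$. Put $\nu=(2e)^m\sqrt\zeta$, and take $K$ large enough that $\nu<1$. Then $\mathbb P(\mathcal E)\le\nu^By\le\nu y$. The bound is thus at most $y(1+\nu\log(1/y))\le y^{1-\nu}$. This gives (10) for large $K$ and small $\delta$. ∎

Fix $\rho\in(e^R,e^C)$ and the constants of Lemma 4. Choose $J>e^R$ and $c\in(0,\delta/2]$ such that

$$
\rho(1-e^R/J)(1-c)\ge e^R,\qquad1-c\ge e^{-\lambda_0}.\tag{11}
$$

Write $D=D_R$ and $u(s)=\sup_{s'\succeq s}e^{-R(|s'|-|s|)}v(s')$. Then $v\le u\le D\max\{v,p\}$. Also $u(s')\le e^Ru(s)$ for each one-step extension $s'$ of $s$.

*A potential for each level.* For $\ell\ge p$, define

$$
f=\frac v{\max\{u,JD\ell\}},\qquad\tilde f=\frac v{\max\{e^Ru,JD\ell\}},\qquad f_*=\frac1{JD}.
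$$

We have $e^{-R}f\le\tilde f\le f\le1$, and (2) gives $\mathbb E[f(s')\mid s]\ge\tilde f(s)$.

If $v\le\ell$, then $e^Ru\le JD\ell$, so $f=\tilde f=f_*v/\ell$. If $v>\ell$, then $u\le Dv$, so $\tilde f\ge f_*$. Hence

$$
\min\{\tilde f,f_*\}=f_*\min\{v/\ell,1\}.\tag{12}
$$

Moreover, if $\tilde f\ne f$, then $e^Ru>JD\ell$. This forces $v>\ell$, and

$$
\tilde f=\frac v{e^Ru}\ge Je^{-R}f_*.\tag{13}
$$

Let $Z_t^\ell=\prod_i(1-cf(s_i))$, evaluated on the list after $t$ extensions. Inserting a selection before the first extension changes nothing, so each transition is a selection followed by an extension. We claim that

$$
\mathbb E[Z^\ell_{t+1}\mid\text{past}]\le Z_t^\ell\quad\text{whenever fewer than $\omega N$ entries have }v_i\ge\ell/K.\tag{14}
$$

To see this, write $-\log(1-c\tilde f_i)=a_i+h_i$, where $a_i=-\log(1-c\min\{\tilde f_i,f_*\})$. By (12), Lemma 4(i) applies to $a$. Also $0\le h_i\le2c\le\delta$, and $h_i=0$ when $v_i\le\ell$, so Lemma 4(ii) applies to $h$. Independence of the extensions and the Cauchy–Schwarz inequality give

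$$
\mathbb E[Z^\ell_{t+1}\mid\text{past}]\le\mathbb E\,e^{-\sum_iM_i(a_i+h_i)}\le e^{-\sum_i(a_i+\rho h_i)}.
$$

It remains to check that $a_i+\rho h_i\ge-\log(1-cf_i)$. This is immediate if $\tilde f_i=f_i$. Otherwise, (13) and (11) give

$$
\rho h_i\ge\rho c(\tilde f_i-f_*)\ge\rho c\,(1-e^R/J)\,e^{-R}f_i\ge\frac{cf_i}{1-c}\ge-\log(1-cf_i).
$$

This proves (14).

*Combining the levels.* Set $j_0=1$. For $t\ge1$, let $j_t$ be the least $j\ge j_{t-1}$ such that fewer than $\omega N$ entries have value at least $2^jp$ at time $t$. The sequence is nondecreasing and is bounded by $1+\log_2(1/p)$.

Fix $j$ and let $\ell=K2^jp$. At the first time that $j_t\ge j$, at least $\omega N$ entries have value at least $2^{j-1}p=\ell/(2K)$. By (12), at that time

$$
Z_t^\ell\le\exp\Big(-\frac{c\,\omega N}{2KJD}\Big)=e^{-\kappa N/D},\qquad\kappa:=\frac{c\,\omega}{2KJ}.
$$

From then on, $Z_t^\ell\mathbf 1\{j_t=j\}$ is a supermartingale, by (14) and the monotonicity of $j_t$. Thus $\mathbb E[Z_L^\ell\mathbf 1\{j_L=j\}]\le e^{-\kappa N/D}$.

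If $k$ final answers are acceptable, then $Z_L^\ell\ge(1-c)^k\ge F_{\lambda_0}(k)$, by (3) and (11). It follows that $\mathbb P(\text{error},\,j_L=j)\le e^{-\kappa N/D}$. Summing over $j$ proves (a). ∎

### A.5 Proof of Corollary 1

The density of $1-\tau$ at $x$ is asymptotic to $\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}x^{\beta-1}$ as $x\to0$. Hence

$$
\mathbb E\,e^{-y(1-\tau)}\sim\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)}\,y^{-\beta}\qquad(y\to\infty).
$$

For (a), apply Theorem 1 and (4) conditionally on the generator, with $y=(1-e^{-B\lambda})N\sim N$. For (b), average the bound of Theorem 3(a) and use $\mathbb E\log\frac1{1-\tau}<\infty$. ∎

### A.6 Proof of Proposition 2

Assume that $D'_R<\infty$, since otherwise the claim is trivial. Keep $u,\rho,\omega,c$ from App. A.4. Put $f=v/u$ on viable prefixes and $f=0$ elsewhere. Then $1/D'_R\le f\le1$ on viable prefixes, and $\mathbb E[f(s')\mid s]\ge e^{-R}f(s)$. Let $Z_t=\prod_i(1-cf(s_i))$.

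At a given selection, let $I$ be the set of viable entries among the first $\lceil\omega N\rceil$ of the central order. Put $h_i=ce^{-R}f_i$ on $I$ and $h_i=0$ elsewhere. The last assertion of Lemma 4, Jensen's inequality and (11) give

$$
\mathbb E[Z_{t+1}\mid\text{past}]\le\mathbb E\,e^{-\sum_iM_ih_i}\le e^{-\rho\sum_ih_i}\le\prod_{i\in I}(1-cf_i).
$$

If $I$ contains every viable entry, the last product is $Z_t$. Otherwise $|I|\ge\omega N$, and the product is at most $e^{-c\omega N/D'_R}$. The initial value $Z_0$ satisfies this bound too. Therefore $\mathbb EZ_L\le(L+1)e^{-c\omega N/D'_R}$.

Finally, $Z_L=(1-c)^k\ge F_{\lambda_0}(k)$ when $k$ answers are acceptable. This proves the claim with $\kappa=c\omega$. ∎
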